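# Exact Identifiability Conditions for Multivariate Spatio-Temporal Regression: One Excluded Instrument Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate general nesting spatio-temporal (MGNST) model links $K\ge2$ responses through a spatial lag matrix and a spatial error matrix, both acting on a weight matrix $W$. Nishii, Ohta and Tanaka (2026) proved that the model is identifiable if the spatially lagged means raise the rank of the design by $K^2$ and the matrices $I,W,W',W'W$ are linearly independent. This paper gives conditions that are necessary as well as sufficient.

Let $W$ have at least six distinct eigenvalues. Almost every parameter value is globally identifiable if the lagged means can raise the rank by **one** and $I,W+W',W'W$ are linearly independent. If either condition fails, almost every parameter value is non-identifiable. Five distinct eigenvalues suffice when they are real, and four do not.

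Under a simple further condition on $W$, we also determine the observationally equivalent parameters at every point. They are given by a Riccati equation, generically number at most $\binom{2K}{K}$, and can attain this bound.

**Keywords:** global identifiability; instrumental variables; matrix polynomial; spatial error; spatial lag.

## 1. Introduction

Regional data often consist of several outcomes that interact with one another and across neighboring regions. Such dependence can enter through spatially lagged responses or through spatially autoregressive errors (Anselin, 1988). The two mechanisms have different interpretations, so it matters whether the data can separate them.

For a single response, much is known. It is classical that the covariance is unchanged when the lag and error coefficients are interchanged. Lee and Yu (2016) showed that linear independence of $I$, $W+W'$ and $W'W$ suffices to recover one spatial coefficient from the covariance. Martellosio (2022) proved that the mean of a spatial lag model generically identifies its coefficients if and only if $\operatorname{rank}[X,WX]>\operatorname{rank}X$.

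For several responses, Kelejian and Prucha (2004) and Drukker, Egger and Prucha (2023) developed instrumental-variable and moment estimators. Yang and Lee (2017) gave sufficient identification conditions for systems without a spatial error matrix. The closest work is Nishii, Ohta and Tanaka (2026), whose MGNST model has unrestricted lag and error matrices. They recover the lag matrix from the mean, which takes $K$ excluded instruments in each of the $K$ equations, and then recover the error parameters from the covariance. They note that their conditions are not necessary.

We use the two moments in the opposite order. The covariance leaves finitely many candidates for the spatial matrices, and the mean only has to choose among them. This leads to three results.

First, we give a necessary and sufficient condition for global identifiability almost everywhere. One excluded instrument in the whole system replaces $K^2$ instruments. The condition on $W$ is the single-response condition of Lee and Yu, which admits symmetric weights.

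Second, for a class of weights that includes the lattices used by Nishii, Ohta and Tanaka, we give a necessary and sufficient condition at every parameter value and describe all equivalent parameters.

Third, for the same class, we characterize nonsingularity of the Fisher information. It can be nonsingular at points that are not identifiable.

Several tools are borrowed. The description of solutions of quadratic matrix equations by eigenvectors is classical (Dennis, Traub and Weber, 1976; Higham and Kim, 2000). Square factorizations of real matrix polynomials were studied by Hanselka and Sinn (2019). Our tangent-space argument adapts the method of Chiantini and Ottaviani (2012), which Ottaviani and Teixeira Turatti (2024) applied to sums of squares. One construction is a form of the root flipping known from time series (Lippi and Reichlin, 1994).

Section 2 recalls the model. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendices A and B.

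## 2. Background on the MGNST Model

Let $K\ge2$ and let $W$ be a known real $n\times n$ matrix. Put $S_R=I_{Kn}-R\otimes W$ for any $K\times K$ matrix $R$. Conditionally on the regressors, the stacked response satisfies

$$
S_R\,y=X\beta+S_\Lambda^{-1}\epsilon,\qquad \epsilon\sim N(0,\Sigma\otimes I_n). \tag{1}
$$

Here $X=\operatorname{diag}(X_1,\dots,X_K)$, each $X_k:n\times p_k$ has full column rank, and $p=\sum_kp_k$. Temporally lagged responses and spatially lagged covariates, if present, are columns of the $X_k$. We allow $p_k=0$.

The parameter $\theta=(R,\Lambda,\beta,\Sigma)$ ranges over the admissible set of Nishii, Ohta and Tanaka (2026),

$$
\Theta=\{\theta:\ \det S_R>0,\ \det S_\Lambda>0,\ \Sigma\text{ positive definite}\}.
$$

Two points are *equivalent* if they give the same mean and covariance, and hence the same distribution. A point is *identifiable* if no other point of $\Theta$ is equivalent to it. "Almost every" refers to Lebesgue measure. A prime denotes transposition and a star denotes conjugate transposition.

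Write $\mu=S_R^{-1}X\beta=(\mu_1',\dots,\mu_K')'$, $M=[\mu_1,\dots,\mu_K]$ and $G_\mu=I_K\otimes WM$. A subscript $0$ marks the true value. Propositions 1 and 2 of Nishii, Ohta and Tanaka (2026) show that $\theta_0$ is identifiable if

- **(N1)** $\operatorname{rank}[G_{\mu_0},X]=p+K^2$, and
- **(N2)** $I,W,W',W'W$ are linearly independent.

The changes of $R$ that the mean cannot detect form the linear space

$$
\mathcal N_0=\{D\in\mathbb R^{K\times K}:(D\otimes W)\mu_0\in\operatorname{col}X\}. \tag{2}
$$

Its dimension is $p+K^2-\operatorname{rank}[G_{\mu_0},X]$, so (N1) says that $\mathcal N_0=\{0\}$.

## 3. Identifiability of the Model Parameters

### 3.1 Conditions on the spatial weight matrix

Let $\mathcal A$ be the algebra of complex polynomials in $W$. Its dimension $q$ is the degree of the minimal polynomial of $W$, which is at least the number of distinct eigenvalues.

The algebra $\mathcal B=\mathcal A\cap\mathcal A^*$ is commutative, contains $I$, and is closed under adjoints. It is therefore spanned by nonzero, mutually orthogonal Hermitian projections $\Pi_c$ that sum to $I$. Let $m_c$ be the monic polynomial of least degree with $m_c(W)\Pi_c=0$, and put

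$$
\kappa=\max_c\,\deg m_c .
$$

Thus $\kappa=1$ exactly when $W$ is normal.

**Assumption W.** At least one of the following holds:

- **(W1)** $\kappa\ge3$;
- **(W2)** $q\ge5$, and $W$ is either symmetric or non-normal;
- **(W3)** $q\ge6$.

Six distinct eigenvalues give (W3), and five distinct eigenvalues with a real spectrum give (W2). For row-standardized weights, Appendix A verifies the following check for (W1):

$$
W\mathbf 1=\mathbf 1\ \text{ and }\ \operatorname{rank}[\mathbf 1,\,W'\mathbf 1,\,(W')^2\mathbf 1]=3\quad\Longrightarrow\quad\kappa\ge3. \tag{3}
$$

### 3.2 Identifiability at almost every parameter value

Our main result uses two conditions:

- **(C1)** $I$, $W+W'$ and $W'W$ are linearly independent;
- **(C2)** $\operatorname{rank}[X_k,WX_l]>p_k$ for at least one pair $(k,l)$, possibly with $k=l$.

**Proposition 1** (Generic global identifiability).

*(a) Under Assumption W, if (C1) and (C2) hold, then almost every $\theta_0\in\Theta$ is identifiable.*

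*(b) For every $W$, if (C1) or (C2) fails, then almost every $\theta_0\in\Theta$ is non-identifiable.*

Condition (C2) asks for one spatially lagged regressor that is excluded from one equation. It is equivalent to $\operatorname{rank}[G_\mu,X]\ge p+1$ at some $\theta$, as shown in Appendix B. The number $K^2$ in (N1) is thus replaced by $1$. In particular, (N1) requires $n\ge K+p_k$ for every $k$, while (C2) is compatible with $n=p_k+1$.

### 3.3 Identifiability at a given parameter value

Call $\theta_0$ *rigid* if every $\theta\in\Theta$ with the same covariance satisfies

$$
\Sigma=\Sigma_0,\qquad R+\Lambda=R_0+\Lambda_0,\qquad \Lambda R=\Lambda_0R_0. \tag{4}
$$

Conversely, (4) always implies equal covariances, because $S_\Lambda S_R=I-(R+\Lambda)\otimes W+\Lambda R\otimes W^2$.

**Proposition 2** (Information in the covariance). *If $\kappa\ge3$, every $\theta_0\in\Theta$ is rigid. Under Assumption W and (C1), almost every $\theta_0\in\Theta$ is rigid.*

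Call $\theta_0$ *stable* if all eigenvalues of $R_0\otimes W$ and $\Lambda_0\otimes W$ have modulus less than one.

**Proposition 3** (Equivalent parameter values).

*(a) Suppose that a real matrix $D$ satisfies*

$$
\Lambda_0D-DR_0=D^2,\qquad D\in\mathcal N_0,\qquad \det S_{R_0+D}>0. \tag{5}
$$

*Then $\theta_0$ is equivalent to*

$$
\theta(D)=\big(R_0+D,\ \Lambda_0-D,\ \beta_0-(X'X)^{-1}X'(D\otimes W)\mu_0,\ \Sigma_0\big).
$$

*If $\theta_0$ is rigid, there are no other equivalent points. Hence a rigid $\theta_0$ is identifiable if and only if $D=0$ is the only solution of (5). If $\theta_0$ is stable, the determinant condition in (5) is automatic.*

*(b) Suppose that $R_0$ and $\Lambda_0$ together have $2K$ distinct eigenvalues. Write $v_i'R_0=\rho_iv_i'$ and $\Lambda_0u_j=\lambda_ju_j$ for their eigenvectors, and define the $K\times K$ matrix*

$$
\Xi=\Big[\frac{v_i'u_j}{\lambda_j-\rho_i}\Big].
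$$

*The nonzero real solutions of $\Lambda_0D-DR_0=D^2$ are the distinct matrices*

$$
D_{\mathcal I\mathcal J}=U_{\mathcal J}\,\Xi_{\mathcal I\mathcal J}^{-1}\,V_{\mathcal I}'. \tag{6}
$$

*Here $\mathcal I,\mathcal J$ range over the nonempty index sets of equal size whose eigenvalues are closed under conjugation and for which the submatrix $\Xi_{\mathcal I\mathcal J}$ is nonsingular. The matrices $U_{\mathcal J}$ and $V_{\mathcal I}$ have columns $u_j$, $j\in\mathcal J$, and $v_i$, $i\in\mathcal I$. Counting $D=0$, there are at most $\binom{2K}{K}$ solutions.*

*(c) For almost every $(R_0,\Lambda_0)$, the $2K$ eigenvalues are distinct and every square submatrix of $\Xi$ is nonsingular.*

Condition (N1) excludes every nonzero element of $\mathcal N_0$. Proposition 3 shows that only the finitely many matrices (6) need to be excluded. For a common design this becomes an eigenvector test.

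**Corollary** (Common regressors). *Let $X_1=\dots=X_K$. Let $\theta_0$ be rigid and stable, with $2K$ distinct real eigenvalues $\rho_i,\lambda_j$. Then $\theta_0$ is identifiable if and only if $WM_0v_i\notin\operatorname{col}X_1$ for $i=1,\dots,K$.*

By comparison, (N1) requires $WM_0v\notin\operatorname{col}X_1$ for every nonzero vector $v$.

**Proposition 4** (Fisher information). *Let $\kappa\ge3$. The Fisher information of (1) at $\theta_0$ is nonsingular if and only if no nonzero $D\in\mathcal N_0$ satisfies $\Lambda_0D=DR_0$.*

The information is therefore nonsingular whenever $R_0$ and $\Lambda_0$ have no common eigenvalue, even if there are no regressors.

## 4. Special Cases and Examples

### 4.1 Contiguity weights

Let $W$ be the row-standardized adjacency matrix of a connected undirected graph of diameter at least four. Its spectrum is real, because it is similar to a symmetric matrix. Entries at graph distances $0,\dots,4$ show that $I,W,\dots,W^4$ are independent, so (W2) holds. Entries at distances $0,1,2$ give (C1). For all such maps, **(C2) alone is necessary and sufficient** for identifiability almost everywhere.

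Now take the $m\times m$ queen lattice with $m\ge7$, which covers the simulations of Nishii, Ohta and Tanaka (2026). Put $g=W'\mathbf 1-\mathbf 1$. Both $g$ and $W'g$ are orthogonal to $\mathbf 1$.

The vector $g$ vanishes on rows 3–4, columns 3–5 of the lattice. On row 2, columns 3–5, it equals $3/5+5/8-1=9/40$. At cell $(3,4)$ we therefore have $g=0$ and $W'g=27/320$. Thus $\mathbf 1,g,W'g$ are independent, and (3) gives $\kappa\ge3$. Propositions 3 and 4 then apply at every parameter value.

### 4.2 A design with one excluded instrument

Take $W$ as in Section 4.1. Let $X_k=\mathbf 1$ for $k<K$, and give the last equation no regressor. Every $\mu_k$ is a multiple of $\mathbf 1$, so

$$
\operatorname{rank}[G_\mu,X]\le K=p+1.
$$

Condition (N1) fails at every parameter value, by at least $K^2-1$. Yet (C2) holds, so almost every parameter value is identifiable. If the missing intercept is added, (C2) fails and almost every parameter value becomes non-identifiable.

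### 4.3 Four eigenvalues do not suffice

Keep the design of Section 4.2, and let $W$ be the row-standardized cycle on six regions. It is symmetric with eigenvalues $\pm1,\pm\frac12$, and (C1) and (C2) hold.

The mean is described by $K$ numbers. The covariance is described by one symmetric $K\times K$ matrix for each eigenvalue. The distribution thus depends on $\theta$ through a rational map into a space of dimension $K+2K(K+1)$. The dimension of $\Theta$ is $2K^2+K(K+1)/2+K-1$, which is larger by $(K^2-3K-2)/2$.

This difference is positive for $K\ge4$. The map has maximal rank on an open set of full measure, so the constant rank theorem places almost every point on a curve of equivalent points. Hence the number five in (W2) cannot be lowered.

### 4.4 Equivalent models with different spillovers

Let $\kappa\ge3$, and suppose that (C2) fails, so that $\mathcal N_0$ contains every matrix (Appendix B). By Proposition 3, almost every stable point with real eigenvalues $\rho_i,\lambda_j$ belongs to a class of exactly $\binom{2K}{K}$ equivalent points.

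For example, take a queen lattice as above, $K=2$, intercepts as the only regressors, and

$$
R_0=\begin{pmatrix}0.1&0\\0&0.2\end{pmatrix},\qquad
\Lambda_0=\begin{pmatrix}0.5&0.1\\0.1&0.5\end{pmatrix}.
$$

The matrix $\Xi$ has rows $(2,\,10/3)$ and $(5/2,\,-5)$, so the class has six members. One of them has

$$
R=\begin{pmatrix}0.6&0\\0.5&0.2\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}0&0.1\\-0.4&0.5\end{pmatrix}.
$$

This member has a large spillover between the responses, while $R_0$ has none. By Proposition 4, the Fisher information is nonsingular at all six points.

## 5. Conclusion and Discussion

Under Assumption W, the MGNST model is identifiable almost everywhere exactly when (C1) and (C2) hold. When $\kappa\ge3$, condition (5) decides identifiability at every point. For rich designs (N1) may itself hold almost everywhere, and the gain is then the exact answer at the points where it fails.

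The non-identifiability statements refer to $\Theta$. Restricting to stable parameters does not repair a failure of (C2), because the equivalent point constructed in that case is stable whenever $\theta_0$ is. We make no such claim for (C1).

Three matters are not settled here. We do not classify weights outside Assumption W, which have $q\le4$ or are normal and nonsymmetric with $q=5$. When $\kappa\le2$, the null set of non-rigid points is described only implicitly, by Lemma A1. Finally, we do not study the precision of estimators when the instruments are few.

## Appendix A: Factorization of the Precision Matrix

For a $K\times K$ matrix polynomial $F(z)=\sum_jF^{(j)}z^j$, put $F[W]=\sum_jF^{(j)}\otimes W^j$. This operation preserves products. The precision matrix of (1) is $F_\theta[W]'F_\theta[W]$, where

$$
F_\theta(z)=\Sigma^{-1/2}(I-z\Lambda)(I-zR).
$$

Let $\mathcal F$ be the space of real $K\times K$ matrix polynomials of degree at most two. Call $F_0\in\mathcal F$ *regular* if $F_0(0)$ and $F_0[W]$ are nonsingular. Every $F_\theta$ is regular, and so is almost every element of $\mathcal F$. We study the equation

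$$
F[W]'F[W]=F_0[W]'F_0[W],\qquad F\in\mathcal F. \tag{A1}
$$

We repeatedly use the fact that a nonzero complex polynomial vanishes only on a null set of real points. The exceptional sets below are semialgebraic, hence measurable.

Since $\mathcal A=\bigoplus_c\mathcal A\Pi_c$, we have $\sum_c\deg m_c=q$. The least common multiple of the $m_c$ is the minimal polynomial of $W$, which has degree $q$. The $m_c$ are therefore pairwise coprime. Complex conjugation permutes the $\Pi_c$ and conjugates the $m_c$, so $\Pi_c$ is real whenever $m_c$ is real.

**Proof of (3).** Each $\Pi_c$ is a polynomial in $W$, so $\Pi_c\mathbf 1$ is a multiple of $\mathbf 1$. Hence $\Pi_c\mathbf 1=\mathbf 1$ for some $c$. The adjoint of $\Pi_cm_c(W)=0$ gives $\bar m_c(W')\mathbf 1=0$, where the bar conjugates coefficients. The rank condition forces $\deg m_c\ge3$. ∎

**Lemma A1.** *Let $F_0$ be regular. Then (A1) holds if and only if there are unitary $K\times K$ matrices $U_c$ such that $m_c$ divides every entry of $F-U_cF_0$, for every $c$. One can take $U_c$ real when $m_c$ is real.*

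**Proof.** Equation (A1) says that $\mathcal U=F[W]F_0[W]^{-1}$ is orthogonal. The algebra $\mathbb C^{K\times K}\otimes\mathcal A$ contains the inverse of each of its nonsingular elements. It therefore contains both $\mathcal U$ and $\mathcal U^*=\mathcal U^{-1}$.

Every $n\times n$ block of $\mathcal U$ thus lies in $\mathcal B$, and $\mathcal U=\sum_cU_c\otimes\Pi_c$ with $U_c$ unitary. Since $\mathcal U$ is real, $U_c$ is real if $\Pi_c$ is. Multiplying $F[W]=\mathcal UF_0[W]$ by $I_K\otimes\Pi_c$ gives the divisibility. Summing the same identities over $c$ proves the converse. ∎

The next lemma is needed for normal matrices with non-real eigenvalues.

**Lemma A2.** *Let $s_1,\dots,s_6$ be distinct complex numbers, and likewise $t_1,\dots,t_6$. Identify a function of $(s,t)$ with its vector of values at the points $(s_i,t_i)$. Suppose that $1,s,t,st$ are linearly independent on the points $2,\dots,6$. Put $\phi_a=1/(s-a)$, $\psi_b=1/(t-b)$ and*

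$$
H_{ij}=\det[\,1,\ \phi_{a_1},\ \phi_{a_2},\ \psi_{b_1},\ \psi_{b_2},\ \phi_{a_i}\psi_{b_j}\,],\qquad i,j\in\{1,2\}.
$$

*Then $H_{11}H_{22}-H_{12}H_{21}$ is a nonzero rational function of $(a_1,a_2,b_1,b_2)$.*

**Proof.** Multiply the first row of each determinant by $(s_1-a_1)(t_1-b_1)$. Then set $a_1=s_1$ and $b_1=t_1-\delta$. The first row becomes $(0,\delta,0,0,0,h_{ij})$, with

$$
h_{11}=1,\qquad h_{12}=\delta/(t_1-b_2),\qquad h_{21}=h_{22}=0.
$$

The rescaled determinants satisfy

$$
\tilde H_{11}=\pm\Delta_1+O(\delta),\qquad \tilde H_{22}=\pm\delta\Delta_2+O(\delta^2),\qquad \tilde H_{12}\tilde H_{21}=O(\delta^2),
$$

where, on the points $2,\dots,6$,

$$
\Delta_1=\det[1,\phi_{s_1},\phi_{a_2},\psi_{t_1},\psi_{b_2}],\qquad
\Delta_2=\det[1,\phi_{a_2},\psi_{t_1},\psi_{b_2},\phi_{a_2}\psi_{b_2}].
$$

It suffices to show that neither $\Delta_1$ nor $\Delta_2$ vanishes identically in $(a_2,b_2)$. Let $\mathcal V\subset\mathbb C^5$ be the four-dimensional span of $1,s,t,st$.

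Multiplication by $(s-s_1)(t-t_1)$ turns $1,\phi_{s_1},\psi_{t_1}$ into three independent elements of $\mathcal V$. The vectors $\phi_a$ span $\mathbb C^5$, because the functions $a\mapsto1/(s_i-a)$ have different poles. The same holds for the $\psi_b$. The three vectors can therefore be completed to a basis by some $\phi_{a_2}$ and $\psi_{b_2}$, so $\Delta_1\not\equiv0$.

In $\Delta_2$, multiply each row by $(s-a_2)(t-b_2)$. Four columns become a basis of $\mathcal V$, and the other is $(s-a_2)(t-b_2)\psi_{t_1}$. The products $(s-a_2)(t-b_2)$ span $\mathcal V$, so $\Delta_2\equiv0$ would imply $\psi_{t_1}\mathcal V\subset\mathcal V$. Then $\mathcal V$ would contain all powers of $\psi_{t_1}$. These span $\mathbb C^5$ by the Vandermonde determinant, a contradiction. ∎

Say that a regular $F_0$ has *property (U)* if every solution of (A1) is $OF_0$ for a constant orthogonal matrix $O$.

**Lemma A3.** *If $\kappa\ge3$, every regular $F_0$ has property (U). Under Assumption W and (C1), almost every $F_0\in\mathcal F$ has property (U).*

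**Proof.** It is enough to show that $F=CF_0$ for a constant complex matrix $C$. Evaluation at $z=0$ then shows that $C$ is real, and (A1) shows that it is orthogonal. The following five cases are exhaustive.

*Case 1: $\kappa\ge3$.* A polynomial of degree at most two that is divisible by a polynomial of degree at least three is zero. Lemma A1 gives $F=U_cF_0$ for some $c$.

*Case 2: two of the $m_c$, say $m_1$ and $m_2$, are quadratic.* Lemma A1 gives

$$
F=U_1F_0+m_1N_1=U_2F_0+m_2N_2
$$

with constant $N_1,N_2$. Choose a nonzero linear functional $\ell$ on complex polynomials of degree at most two that annihilates $m_1$ and $m_2$. Applying it entrywise gives $(U_1-U_2)\ell(F_0)=0$.

The matrix $\ell(F_0)$ is nonsingular for one of $F_0=I,zI,z^2I$, and hence for almost every $F_0$. Then $U_1=U_2$ and $m_1N_1=m_2N_2$. Since $m_1$ and $m_2$ are linearly independent, $N_1=0$.

*Case 3: $q\ge5$, $m_1$ is quadratic, and all other $m_c$ are linear.* Here $m_1$ is real. Replacing $F$ by $U_1'F$, we have $F=F_0+m_1N$ with $N$ real and constant. We show that $N=0$.

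Let $\omega$ range over the roots of the linear $m_c$, of which there are at least three. Put $Q_\omega=F_0(\omega)/m_1(\omega)$. Lemma A1 gives $(Q_\omega+N)^*(Q_\omega+N)=Q_\omega^*Q_\omega$. Its real and imaginary parts are

$$
N'N+N'\operatorname{Re}Q_\omega+(\operatorname{Re}Q_\omega)'N=0,\qquad
N'\operatorname{Im}Q_\omega=(\operatorname{Im}Q_\omega)'N. \tag{A2}
$$

Fix one root $\omega_1$. On real polynomials $f$ of degree at most two, consider the functionals

$$
\operatorname{Re}\Big\{\frac{f(\omega)}{m_1(\omega)}-\frac{f(\omega_1)}{m_1(\omega_1)}\Big\}
\qquad\text{and}\qquad
\operatorname{Im}\frac{f(\omega)}{m_1(\omega)} .
$$

They all vanish exactly when $f/m_1$ takes a common real value at all these roots, that is, when $f$ is a multiple of $m_1$. Choose two independent ones, $\ell_1$ and $\ell_2$. Then

$$
A=\ell_1(F_0),\qquad B=\ell_2(F_0),\qquad C=\operatorname{Re}Q_{\omega_1}
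$$

are linear coordinates on $\mathcal F$. By (A2), each of $N'A$ and $N'B$ is symmetric or skew-symmetric, and

$$
N'N+N'C+C'N=0. \tag{A3}
$$

For almost every $(A,B)$, the matrix $A$ is nonsingular and $A^{-1}B$ has eigenvalues with $\tau_i\ne\pm\tau_j$ for $i\ne j$. Let $x_i$ be its eigenvectors, and define $w_i$ by $w_i'Ax_j=\delta_{ij}$.

The two symmetry conditions give $(\tau_j\pm\tau_i)(Nx_i)'Ax_j=0$ for one choice of sign. Hence $(Nx_i)'Ax_j=0$ for $i\ne j$, and $Nx_i=\nu_iw_i$ for some scalars $\nu_i$. With $c_{ij}=w_i'Cx_j$, equation (A3) becomes

$$
\nu_i\nu_j\,w_i'w_j+\nu_ic_{ij}+\nu_jc_{ji}=0\qquad\text{for all } i,j. \tag{A4}
$$

The $c_{ij}$ are complex linear coordinates for $C$, so almost every $C$ has all $c_{ii}\ne0$. Taking $j=i$ in (A4) then shows that either $\nu_i=0$, or $w_i'w_i\ne0$ and $\nu_i=-2c_{ii}/w_i'w_i$.

Fix one of these finitely many choices with some $\nu_i\ne0$, and take $j\ne i$. Then (A4) is a polynomial equation in $C$ in which the monomial $c_{ii}c_{ij}$ has a nonzero coefficient. It fails for almost every $C$. By Fubini's theorem, $N=0$ for almost every $F_0$.

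*Case 4: $W$ is symmetric and $q\ge5$.* Put $P(z)=F_0(z)'F_0(z)$. By Lemma A1, $F'F-P$ vanishes at five real points. It has degree at most four, so $F'F=P$ and $\det F=\pm\det F_0$.

For almost every $F_0$, the polynomial $\det F_0$ has only simple roots and shares none with $\operatorname{tr}\operatorname{adj}P$. Indeed, the relevant discriminant and resultant are nonzero when $F_0$ is diagonal with monic quadratic entries having $2K$ distinct roots.

At a root $t$ of $\det F_0$, the kernel of $P(t)$ is then a line. It contains the nonzero kernels of $F(t)$ and $F_0(t)$, so these coincide. The pole of $F_0^{-1}$ at $t$ is simple, and the columns of its residue lie in this kernel. Hence $FF_0^{-1}$ has no poles and is a polynomial. It is orthogonal at every real $z$, so it is bounded on $\mathbb R$ and therefore constant.

*Case 5: $W$ is normal and nonsymmetric, $q\ge6$, and (C1) holds.* Suppose that $aI+bW+cW'+dW'W=0$ with real coefficients. Subtracting the transpose gives $b=c$, and then (C1) makes all four coefficients zero. Thus the functions $1,\bar\omega,\omega,\bar\omega\omega$ are independent on the spectrum of $W$.

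Choose four eigenvalues on which they are independent, and add two more. With $(s,t)=(\bar\omega,\omega)$, these six can be numbered so that Lemma A2 applies.

Now allow $F$ to have complex coefficients, and define a polynomial map on $\mathbb C^{3K^2}$ by

$$
\Phi(F)=\big(F(\bar\omega)'F(\omega)\big)_\omega ,
$$

where $\omega$ runs through the spectrum. For real $F$, equation (A1) is $\Phi(F)=\Phi(F_0)$. The differential is

$$
d\Phi_F(E)=\big(F(\bar\omega)'E(\omega)+E(\bar\omega)'F(\omega)\big)_\omega .
$$

Let $T_F$ be its image. The kernel contains $SF$ for every constant skew-symmetric $S$. Hence, for $F(0)$ nonsingular and by semicontinuity for all $F$,

$$
\dim T_F\le d:=3K^2-\tbinom K2=3K+5\tbinom K2 .
$$

Put $\mathcal C(F_0)=\{F:T_F\subset T_{F_0}\}$. This is a linear space. It contains every $CF_0$ with $C$ constant, because $d\Phi_{CF_0}(E)=d\Phi_{F_0}(C'E)$.

*Step 1: a test point.* Let $F_*=\operatorname{diag}(f_1,\dots,f_K)$, where $f_k=(z-a_{k1})(z-a_{k2})$ has generic complex roots. After division by $f_k(\bar\omega)f_l(\omega)$, the $(k,l)$ entry of $d\Phi_{F_*}(E)$ is

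$$
\frac{E_{kl}(\omega)}{f_l(\omega)}+\frac{E_{lk}(\bar\omega)}{f_k(\bar\omega)} .
$$

For $k\ne l$, partial fractions show that this ranges over

$$
T_{kl}=\operatorname{span}(1,\phi_{a_{k1}},\phi_{a_{k2}},\psi_{a_{l1}},\psi_{a_{l2}}),
$$

which has dimension five by Lemma A2.

For $k=l$, it ranges over the span of $1$, $\phi_{a_{k1}}+\psi_{a_{k1}}$ and $\phi_{a_{k2}}+\psi_{a_{k2}}$. This span has dimension three. To see this, choose three eigenvalues of which no two are equal or conjugate. The corresponding three functions $a\mapsto\phi_a+\psi_a$ have disjoint nonempty sets of poles, so the vectors $\phi_a+\psi_a$ span $\mathbb C^3$.

Different entries with $k\le l$ involve disjoint entries of $E$. Therefore $\dim T_{F_*}=d$.

Let $F\in\mathcal C(F_*)$. Fix $j,k$, choose $l\ne k$, and let $E$ have a single nonzero entry $e(z)$, in position $(j,l)$. The $(k,l)$ entry of $d\Phi_F(E)$ is $F_{jk}(\bar\omega)e(\omega)$. Expand

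$$
F_{jk}(s)/f_k(s)=\alpha_0+\alpha_1\phi_{a_{k1}}+\alpha_2\phi_{a_{k2}}.
$$

Choosing $e$ with $e/f_l=\psi_{a_{lh}}$ gives

$$
(\alpha_1\phi_{a_{k1}}+\alpha_2\phi_{a_{k2}})\,\psi_{a_{lh}}\in T_{kl},\qquad h=1,2.
$$

In the notation of Lemma A2, $\alpha_1H_{1h}+\alpha_2H_{2h}=0$ for $h=1,2$. Hence $\alpha_1=\alpha_2=0$. Every $F_{jk}$ is thus a constant multiple of $f_k$, and $\dim\mathcal C(F_*)=K^2$.

*Step 2: passage to a generic point.* Choose $E_1,\dots,E_d$ whose images under $d\Phi_{F_*}$ are independent. On a Zariski neighborhood of $F_*$, their images under $d\Phi_{F_0}$ form a basis of $T_{F_0}$. There $\mathcal C(F_0)$ is defined by the equations

$$
d\Phi_F(E)\wedge d\Phi_{F_0}(E_1)\wedge\dots\wedge d\Phi_{F_0}(E_d)=0\qquad\text{for all }E.
$$

These are linear in $F$ with coefficients polynomial in $F_0$. Hence $\dim\mathcal C(F_0)\le K^2$ on a nonempty Zariski-open set. If also $F_0(0)$ is nonsingular, then $\mathcal C(F_0)=\{CF_0:C\in\mathbb C^{K\times K}\}$.

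*Step 3: comparison of tangent spaces.* We use standard facts on polynomial maps (Harris, 1992, Lecture 14). The Zariski closure $\mathcal Z$ of the image of $\Phi$ is irreducible, and its dimension is the maximal rank $d$ of $d\Phi$. Its singular points form a proper closed subset. For every $F$, the space $T_F$ lies in the tangent space of $\mathcal Z$ at $\Phi(F)$.

For $F_0$ in a nonempty Zariski-open set, $\Phi(F_0)$ is therefore a smooth point whose tangent space equals $T_{F_0}$. Then $\Phi(F)=\Phi(F_0)$ implies $T_F\subset T_{F_0}$, and Step 2 gives $F=CF_0$. A nonempty Zariski-open set contains almost every real $F_0$. ∎

## Appendix B: Proofs of the Propositions

Proposition 1 depends on Propositions 2 and 3, so it is proved last.

**Proof of Proposition 2.** Suppose that $F_{\theta_0}$ has property (U) and that $\theta$ gives the same covariance. Then $F_\theta=OF_{\theta_0}$. At $z=0$ this yields $\Sigma=\Sigma_0$ and $O=I$. The coefficients of $z$ and $z^2$ give the rest of (4). The first assertion now follows from Lemma A3.

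For the second assertion, consider the polynomial map

$$
(C,\Lambda,R)\longmapsto C(I-z\Lambda)(I-zR)
$$

between spaces of dimension $3K^2$. Its differential at $(I,I,0)$ is $(1-z)\dot C-z\dot\Lambda-z(1-z)\dot R$, which is bijective. The map is therefore a local diffeomorphism outside a null set, and preimages of null sets are null.

Property (U) is invariant under left multiplication by orthogonal matrices. The polar decomposition $C=O\Sigma^{-1/2}$ and Fubini's theorem show that $F_\theta$ has property (U) for almost every $\theta$. ∎

**Proof of Proposition 3.**

(a) Put $D=R-R_0$. Then (4) holds exactly when $\Sigma=\Sigma_0$, $\Lambda=\Lambda_0-D$ and $\Lambda_0D-DR_0=D^2$. Since

$$
S_R\mu_0=X\beta_0-(D\otimes W)\mu_0,
$$

the means agree exactly when $D\in\mathcal N_0$ and $\beta$ has the stated value.

Under (4) we have $S_\Lambda S_R=S_{\Lambda_0}S_{R_0}$, so $\det S_R>0$ implies $\det S_\Lambda>0$. This proves that $\theta(D)$ is equivalent to $\theta_0$, and that the list is complete when $\theta_0$ is rigid.

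Equation (4) also gives $(I-z\Lambda)(I-zR)=(I-z\Lambda_0)(I-zR_0)$. Taking determinants shows that every nonzero eigenvalue of $R$ is an eigenvalue of $R_0$ or $\Lambda_0$. If $\theta_0$ is stable, then $\det(I-tR\otimes W)\ne0$ for $0\le t\le1$, so $\det S_R>0$.

(b) A solution satisfies

$$
\Lambda_0D=D(R_0+D),\qquad DR_0=(\Lambda_0-D)D. \tag{B1}
$$

Its column space is thus invariant under $\Lambda_0$, and its row space is invariant under right multiplication by $R_0$. As the eigenvalues are distinct, $D=U_{\mathcal J}\Delta V_{\mathcal I}'$ for unique index sets of equal size and a nonsingular matrix $\Delta$.

For a matrix of this form, the equation is equivalent to

$$
\Delta^{-1}\operatorname{diag}(\lambda_j)_{j\in\mathcal J}-\operatorname{diag}(\rho_i)_{i\in\mathcal I}\,\Delta^{-1}=V_{\mathcal I}'U_{\mathcal J},
$$

that is, to $\Delta^{-1}=\Xi_{\mathcal I\mathcal J}$. A solution is therefore determined by its row and column spaces. It is real exactly when both are closed under conjugation. The number of solutions is at most $\sum_{r=0}^K\binom Kr^2=\binom{2K}{K}$.

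(c) We use the following *averaging principle*. Let nonsingular real matrices $C$ act linearly on the pairs $(R,\Lambda)$, and let $\mathcal E$ be a measurable set of pairs. If almost every pair is moved into $\mathcal E$ only by a null set of $C$, then $\mathcal E$ is null. Indeed, by Fubini's theorem the preimage of $\mathcal E$ under some $C$ is null.

The $2K$ eigenvalues are distinct for almost every pair. Replacing $\Lambda_0$ by $C\Lambda_0C^{-1}$ replaces $u_j$ by $Cu_j$. The numbers $v_i'Cu_j$ are complex linear coordinates for $C$, so every minor of $\Xi$ becomes a nonzero polynomial in $C$. The averaging principle completes the proof. ∎

**Proof of the Corollary.** A matrix $D$ belongs to $\mathcal N_0$ exactly when $WM_0v\in\operatorname{col}X_1$ for every $v'$ in its row space. The row space of $D_{\mathcal I\mathcal J}$ is spanned by the $v_i'$, $i\in\mathcal I$. The stated condition therefore excludes every matrix (6).

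Conversely, suppose that $WM_0v_i\in\operatorname{col}X_1$. The $u_j$ form a basis, so $v_i'u_j\ne0$ for some $j$. Then $D_{\{i\}\{j\}}$ is a nonzero solution of (5). ∎

**Proof of Proposition 4.** A direction lies in the kernel of the Gaussian Fisher information exactly when the derivatives of the mean and the precision vanish along it. Denote these directional derivatives by dots, and write $F_0=F_{\theta_0}$.

If the precision has derivative zero, then $\dot F[W]F_0[W]^{-1}$ is skew-symmetric and lies in $\mathbb C^{K\times K}\otimes\mathcal A$. As in Lemma A1, it equals $\sum_cS_c\otimes\Pi_c$ with skew-Hermitian $S_c$, and $m_c$ divides $\dot F-S_cF_0$. Since $\kappa\ge3$, we obtain $\dot F=SF_0$ with $S$ real and skew-symmetric.

Consequently $\Sigma^{-1}=F(0)'F(0)$ and $(I-z\Lambda)(I-zR)=F(0)^{-1}F(z)$ have derivative zero. Equivalently,

$$
\dot\Sigma=0,\qquad \dot\Lambda=-\dot R,\qquad \Lambda_0\dot R=\dot RR_0.
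$$

Conversely, these equations make the derivative of the precision vanish.

The mean has derivative zero exactly when $(\dot R\otimes W)\mu_0+X\dot\beta=0$. This has a solution $\dot\beta$, necessarily unique, exactly when $\dot R\in\mathcal N_0$. Take $D=\dot R$. ∎

**Proof of Proposition 1(a).** By (C2), there are $k,l$ and real vectors $x\in\operatorname{col}X_l$ and $\xi\perp\operatorname{col}X_k$ with $\xi'Wx\ne0$. Define the $K\times K$ matrix

$$
\Gamma(R)=(I_K\otimes\xi'W)\,S_R^{-1}\,(I_K\otimes x).
$$

It is rational in $R$, commutes with $R$, and satisfies $\Gamma(CRC^{-1})=C\Gamma(R)C^{-1}$. Also $\Gamma(0)=(\xi'Wx)I$ is nonsingular.

For almost every $(R_0,\Lambda_0)$, the following three properties hold:

- the $2K$ eigenvalues are distinct;
- $\Gamma(R_0)$ exists and is nonsingular;
- $R_0$ and $\Lambda_0$ do not commute.

Fix such a pair, and let $D$ be one of the finitely many matrices (6). We claim that $J=D\Gamma(R_0)$ is not a scalar matrix. Otherwise $D$ would be a nonzero multiple of $\Gamma(R_0)^{-1}$, so it would be nonsingular and commute with $R_0$. Then (B1) would give $\Lambda_0=R_0+D$, which commutes with $R_0$, a contradiction.

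Choose a real $w$ such that $w$ and $Jw$ are independent, and make $w$ the $l$-th vector of a basis. If $k\ne l$, take $Jw$ as the $k$-th basis vector. If $k=l$, take $Jw-w$ as another basis vector. In either case the $(k,l)$ entry of $J$ in this basis is one. Hence $(CJC^{-1})_{kl}\ne0$ for almost every $C$.

Conjugating both $R_0$ and $\Lambda_0$ by $C$ conjugates every solution $D$ and every $J$. The averaging principle therefore shows that, for almost every $(R_0,\Lambda_0)$,

$$
\{D\Gamma(R_0)\}_{kl}\ne0\quad\text{for every matrix }D\text{ in (6)}. \tag{B2}
$$

For such a pair and such a $D$, consider the linear functional

$$
\beta_0\longmapsto(e_k\otimes\xi)'(D\otimes W)S_{R_0}^{-1}X\beta_0 ,
$$

where $e_k$ is the $k$-th unit vector. It vanishes whenever $D\in\mathcal N_0$, because $e_k\otimes\xi$ is orthogonal to $\operatorname{col}X$. At $X\beta_0=e_l\otimes x$ it equals the nonzero number in (B2).

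Thus, for $\beta_0$ outside finitely many hyperplanes, no matrix (6) lies in $\mathcal N_0$. Almost every $\theta_0$ is rigid by Proposition 2, and so is identifiable by Proposition 3(a). ∎

**Proof of Proposition 1(b) when (C2) fails.** Now $W\operatorname{col}X_l\subset\operatorname{col}X_k$ for all $k,l$. The space $\operatorname{col}X$ is invariant under every $D\otimes W$, hence under $S_{R_0}$ and its inverse. It therefore contains $\mu_0$, and $\mathcal N_0=\mathbb R^{K\times K}$.

By Proposition 3(c), for almost every $\theta_0$ the full index sets in (6) give a real nonsingular solution $D$. By (B1), $R_0+D$ is similar to $\Lambda_0$, and $\Lambda_0-D$ is similar to $R_0$. So $\det S_{R_0+D}=\det S_{\Lambda_0}>0$, and $\theta(D)\ne\theta_0$ is equivalent to $\theta_0$. ∎

This argument also shows that $\operatorname{rank}[G_\mu,X]=p$ at every $\theta$ when (C2) fails. When (C2) holds, take $R=0$ and choose $\beta$ with $W\mu_l\notin\operatorname{col}X_k$. The rank is then at least $p+1$, which proves the equivalence stated in Section 3.2.

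**Proof of Proposition 1(b) when (C1) fails.** We keep $R_0$ and $\beta_0$ fixed and change $(\Lambda_0,\Sigma_0)$.

There is a nontrivial relation $aI+b(W+W')+cW'W=0$. We first find linearly independent real polynomials $f,g$ of degree at most one with

$$
f(W)'g(W)+g(W)'f(W)=0. \tag{B3}
$$

If $\begin{pmatrix}a&b\\b&c\end{pmatrix}$ is indefinite, it equals $uv'+vu'$ for independent real vectors $u,v$, which supply the coefficients. If it is semidefinite, the relation is a vanishing sum of squares. Then $g(W)=0$ for some nonzero $g$ of degree at most one, and any independent $f$ will do.

Write $1=a_1f+c_1g$ and $-z=a_2f+c_2g$, so that $a_1c_2-a_2c_1\ne0$. For almost every $\Lambda_0$, the matrix $A=\Sigma_0^{-1/2}(a_1I+a_2\Lambda_0)$ is nonsingular, and

$$
Q_0(z):=\Sigma_0^{-1/2}(I-z\Lambda_0)=\{f(z)I+g(z)B\}A
$$

for a real matrix $B$ with eigenvalues $\tau_i=(c_1+c_2\lambda_i)/(a_1+a_2\lambda_i)$. For almost every $\Lambda_0$, these are distinct and satisfy $\tau_i+\tau_j\ne0$ and $f(0)\ne\tau_ig(0)$ for all $i,j$.

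Let $\mathcal I$ index a nonempty set of the $\tau_i$ that is closed under conjugation. Let the real matrix $V$ have orthonormal columns spanning the corresponding invariant subspace of $B'$, so that $V'B=LV'$ for some $L$. The Lyapunov equation

$$
LZ+ZL'=I
$$

has a unique solution, which is real and symmetric. It is nonsingular, because $Zw=0$ implies $w'w=0$ for real $w$.

Put $Y=VZ^{-1}V'$ and $\tilde B=B-Y$. Then $YB+B'Y=Y^2$, and hence

$$
\tilde B'\tilde B=B'B,\qquad \tilde B-\tilde B'=B-B'. \tag{B4}
$$

Moreover, $V'\tilde B=(-ZL'Z^{-1})V'$, and $\tilde B=B$ on the invariant subspace $\ker V'$. So the eigenvalues of $\tilde B$ are $-\tau_i$ for $i\in\mathcal I$ and $\tau_i$ otherwise.

Let $Q(z)=\{f(z)I+g(z)\tilde B\}A$. By (B3), the matrix $Q[W]'Q[W]$ depends on $\tilde B$ only through the two expressions in (B4). It therefore equals $Q_0[W]'Q_0[W]$.

Since $f(0)\ne\tau_ig(0)$ and $Q_0(0)$ is nonsingular, $Q(0)$ is nonsingular. Define $\Lambda$ and $\Sigma$ by

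$$
Q(z)=Q(0)(I-z\Lambda),\qquad \Sigma^{-1}=Q(0)'Q(0).
$$

Then $(R_0,\Lambda,\beta_0,\Sigma)$ gives the same mean and covariance as $\theta_0$.

This point differs from $\theta_0$. Otherwise $Q=CQ_0$ for a constant $C$. The coefficients of $f$ would give $C=I$, and those of $g$ would give $\tilde B=B$, which is false.

It remains to choose $\mathcal I$ so that $\det S_\Lambda>0$. With

$$
\chi(\tau)=\frac{\det\{f(W)+\tau g(W)\}}{\{f(0)+\tau g(0)\}^n},
$$

we have

$$
\frac{\det S_\Lambda}{\det S_{\Lambda_0}}=\prod_{i\in\mathcal I}\frac{\chi(-\tau_i)}{\chi(\tau_i)} .
$$

This ratio is nonzero because $Q[W]$ is nonsingular. If $B$ has a non-real eigenvalue, its conjugate pair gives a positive product. Otherwise $K\ge2$ provides two real eigenvalues, and one of $\mathcal I=\{1\},\{2\},\{1,2\}$ gives a positive product. The new point then belongs to $\Theta$. ∎
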